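# The Optimal Price of Differential Privacy for ResNets with Residual Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual perturbation adds Gaussian noise to every block of a ResNet, with the aim of obtaining differential privacy (DP) at little cost in accuracy. We determine, up to logarithms, the best privacy–utility tradeoff for learning such networks when their block inputs are normalized. It is governed by the *energy* $\mathcal E$, the sum of the squared Frobenius norms of the blocks divided by the noise variance. From $N$ records, our pure $\epsilon$-DP learners attain excess risk $\tilde O(\sqrt{\mathcal E/(\epsilon N)})$ for Lipschitz losses, including classification error, and $\tilde O(\mathcal E/(\epsilon N))$ for cross-entropy. No product of layer norms appears, and width, depth and input dimension enter only through a double logarithm. Both rates are optimal, even under approximate DP. If the same noise is added only at the output, exponentially more records are needed. The learners are not computationally efficient.

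## I. Introduction

Deep networks can reveal which records they were trained on [1]. Differential privacy [2] prevents this, but the standard way to achieve it, noisy gradient descent [3], often costs much accuracy. General guarantees for private learning deteriorate polynomially with the number of parameters [4].

Tao, Ling, Shi and Wang [5] proposed to put the noise in the architecture. Their *residual perturbation* injects additive (Strategy I) or multiplicative (Strategy II) Gaussian noise into each block, during both training and testing. The resulting networks resisted membership inference and remained accurate. However, the privacy budgets that their analysis gave in the experiments exceeded $10^3$. They left open both a tight budget and a DP guarantee for Strategy II. We address the question behind these two problems. *How much privacy can a learner provide while matching the best ResNet with residual perturbation, and what does the noise contribute?*

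### A. Our Contribution

For the basic architecture the answer depends on $\mathcal E=\gamma^{-2}\sum_l\|U^l\|_F^2$, where $U^l$ are the weight matrices and $\gamma$ is the noise level.

- A pure $\epsilon$-DP learner matches every ensemble of such networks to within $\tilde O(\sqrt{\mathcal E/(\epsilon N)})$, for any bounded Lipschitz loss (Theorem 1). For cross-entropy and a single network, the rate is $\tilde O(\mathcal E/(\epsilon N))$ (Theorem 2). Both results cover both strategies, protect inputs and labels, and need no public data or distributional assumption.
- Both rates are optimal. At constant $\epsilon$, privacy costs only logarithmic factors in excess classification error (Theorem 3(a)).
- The placement of the noise matters. In the continuous-depth scaling with weight norm $A$, about $A^2/(\gamma^2\epsilon)$ records suffice. With the same total noise at the output, $e^{\Omega(A)}$ records are needed even without privacy (Theorem 3(b)).

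The proofs rest on two constructions. The first is a random summary of the weights that carries only $\tilde O(\mathcal E)$ nats, yet predicts as well as the noisy network on every input (Theorem 4). The second privately narrows down the prediction in stages. It gives the exponent $1/2$ where a single use of the exponential mechanism would give $1/3$.

### B. Related Work

The closest private learner is that of Bassily, Mohri and Suresh [6]. Their pure-DP margin bound for feed-forward networks is free of the input dimension, but grows with the width and with the product of the layer norms. Ullah et al. [7] use public data and retain the product. The rate $1/\sqrt{\epsilon N}$ is known for linear predictors with convex Lipschitz losses under approximate DP [6], [8]. Hong et al. [9] study the privacy of neural stochastic differential equations (SDEs). To our knowledge, no earlier private learner for deep networks avoids both the product of norms and polynomial dependence on size.

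For noiseless networks the product is unavoidable even without privacy [10], [11], and it appears as an exponential factor in bounds for neural ODEs [12]. Fathollah Pour and Ashtiani [13] showed that noise between layers controls the capacity of a composition, with non-private bounds that scale with the number of parameters. Non-private capacity bounds do not in general imply private learnability [14].

We borrow several ideas. The summary uses the less-noisy order on channels [15], and our hybrid argument follows the comparison with erasure channels of Polyanskiy and Wu [16]. The estimator inside it is a randomized multilevel estimator [17]. Short random descriptions giving unbiased estimates of a network appear in [18]. The learners build on the exponential mechanism [19], probabilistic representations [20], localization [21], chained information bounds [22] and progressive mixtures [23].

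### C. Organization

Sec. II describes the networks and the learners. Sec. III states the results, and Sec. IV proves them. Sec. V concludes.

### D. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{KL}$ for relative entropy and $I$ for mutual information. Logarithms are natural unless a base is shown. The variable $\zeta$ is standard normal, with distribution function $\Phi$. The letter $C$ denotes absolute constants.

Inputs lie in a countable set $\mathcal X\subset\mathbb R^d$; countability only serves to avoid measurability questions. Labels lie in a finite set $\mathcal Y$ with $|\mathcal Y|\ge2$, and $\mathcal P(\mathcal Y)$ is the probability simplex. The training set $S=((x_i,y_i))_{i=1}^N$, $N\ge2$, is drawn i.i.d. from an arbitrary distribution. Privacy is required for all datasets.

## II. Algorithms

### A. Residual Perturbation and Its Energy

Starting from $x^0=x$, a network with $M$ blocks computes
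$$x^{l+1}=F_0^l(x^l)+F^l(x^l)+\sigma^l(x^l)\odot n^l,\qquad n^l\sim\mathcal N(0,I_d),\tag{1}$$
with independent noises. The maps $F_0^l$ and $\sigma^l$ are public and measurable, and every entry of $\sigma^l$ has absolute value at least $\gamma>0$.

Each of the $Md$ coordinates of the maps $F^l$ is called a *unit*. Unit $r$ is a finite sum
$$F_r(x)=\sum_i w_{r,i}\,\psi_r\big(x,\langle u_{r,i},\nu_r(x)\rangle\big),\qquad \sum_i|w_{r,i}|\le1.\tag{2}$$
Here $\nu_r$ is a public map into a Euclidean unit ball. The activation $\psi_r(x,\cdot)$ is public, 1-Lipschitz, and zero at $0$. Both are measurable. The trainable parameter is $\theta=(w,u)$. Put
$$a_r=\max_i\|u_{r,i}\|/\gamma .$$
The **energy** of $\theta$ is $\sum_r a_r^2$. We fix $\mathcal E\ge1$ and let $\Theta$ be the set of parameters with energy at most $\mathcal E$.

The map $\nu_r$ may be a scaled layer normalization or a clipping. It replaces the boundedness assumptions of [5]; batch normalization alone does not provide it. The model includes the following cases.

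- **Strategy I.** Let $x^{l+1}=x^l+\psi(U^l\nu(x^l))+\gamma n^l$, with $\psi$ 1-Lipschitz. For any public reference weights $U_0^l$, absorb the reference block into $F_0^l$. The energy is then $\gamma^{-2}\sum_l\|U^l-U_0^l\|_F^2$.
- **Strategy II.** The noise analyzed in [5] is $\gamma\tilde x^l\odot n^l$ with $|\tilde x^l_j|\ge\eta$. The same formula holds with $\gamma\eta$ in place of $\gamma$.
- **Two-matrix blocks.** For $V^l\,\mathrm{ReLU}(U^l\nu(x))$ of any hidden width, homogeneity and Cauchy–Schwarz give energy at most $\gamma^{-2}\sum_l\|V^l\|_F^2\|U^l\|_F^2$.
- **Neural SDEs.** The Euler–Maruyama scheme for $dx=\psi(U(t)\nu(x))\,dt+\gamma\,dB(t)$ has energy $\gamma^{-2}\sum_l\|U(t_l)\|_F^2\,\Delta t$, a Riemann sum for $\gamma^{-2}\int\|U(t)\|_F^2\,dt$.

### B. Model Ensembles and Risks

A public readout maps the final state to $p(\cdot\mid x^M)\in\mathcal P(\mathcal Y)$. A trained output layer counts as one more noisy block. Let $m_\theta(x)=\mathbb E\,p(\cdot\mid x^M)$. Let $\mathcal M$ be the set of *ensembles*, meaning all finite convex combinations of the $m_\theta$, $\theta\in\Theta$.

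A *Lipschitz loss* is a function $\ell:\mathcal P(\mathcal Y)\times\mathcal Y\to[0,1]$ with $|\ell(v,y)-\ell(v',y)|\le\|v-v'\|_\infty$. It need not be convex. Its risk is $L(m)=\mathbb E\,\ell(m(x),y)$, with empirical version $L_S$. The choice $\ell(v,y)=1-v_y$ gives the classification error of a label drawn from $v$. With an argmax readout, this is the test error of the noisy network.

The cross-entropy of a predictor $q$ is $L_{\rm ce}(q)=\mathbb E[-\log q(y\mid x)]$. For a network it is the usual objective $L_{\rm ce}(\theta)=\mathbb E[-\log p(y\mid x^M)]$, averaged over the data and the noise.

### C. Two Private Learners

The first learner keeps, for every $x$, a nonempty compact *cell* $\mathcal B(x)\subset\mathcal P(\mathcal Y)$ of predictions that are still allowed. A comparator that leaves the cell is charged the worst loss in the cell:
$$\ell^{\mathcal B}(m;x,y)=\begin{cases}\ell(m(x),y),&m(x)\in\mathcal B(x),\\ \max_{v\in\mathcal B(x)}\ell(v,y),&\text{otherwise,}\end{cases}$$
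$$V(\mathcal B)=\inf_{m\in\mathcal M}\frac1N\sum_{i=1}^N\ell^{\mathcal B}(m;x_i,y_i).$$
The learner uses data-independent laws $\Pi_j$ on functions $h:\mathcal X\to\mathbb R^{\mathcal Y}$. These laws and the number of stages $T$ are specified in Sec. IV-B. "First point" refers to the lexicographic order.

**Algorithm 1 (nested cells).** Set $\mathcal B_0(x)=\mathcal P(\mathcal Y)$. For $j=1,\dots,T$:

1. For each $h$, let $\mathcal B_j^h(x)=\{v\in\mathcal B_{j-1}(x):\|v-h(x)\|_\infty\le2^{-j-1}\}$. If this set is empty, replace it by the first point of $\mathcal B_{j-1}(x)$.
2. Let $s_j(h)=\max\{V(\mathcal B_j^h)-V(\mathcal B_{j-1}),0\}$ and $\beta_j=2^{j-4}\epsilon N/T$.
3. Draw $h_j$ with density proportional to $e^{-\beta_js_j}$ with respect to $\Pi_j$. Set $\mathcal B_j=\mathcal B_j^{h_j}$.

Output the function $\hat m$ that maps $x$ to the first point of $\mathcal B_T(x)$.

The second learner uses a data-independent law $Q_0$ and predictors $q(y\mid x,Z)\ge1/(N|\mathcal Y|)$, specified in Sec. IV-C.

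**Algorithm 2 (ensemble of two summaries).** Set $\beta=\epsilon/(5\log(N|\mathcal Y|))$.

1. Draw $t$ uniformly from $\{0,\dots,N-1\}$.
2. Draw $Z,Z'$ independently from $\Gamma_t(dZ)\propto\prod_{i\le t}q(y_i\mid x_i,Z)^\beta\,Q_0(dZ)$.
3. Output $\hat q(y\mid x)=\frac12\big(q(y\mid x,Z)+q(y\mid x,Z')\big)$.

## III. Main Theory

### A. Differential Privacy Guarantees for Strategies I and II

**Definition 1** [2]. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in O]+\delta$ for all events $O$ and all $S,S'$ that differ in one record. It is $\epsilon$-DP if $\delta=0$.

Throughout, $0<\epsilon\le1$ and
$$\Lambda=\log\big(N|\mathcal Y|\log(3Md)\big).$$

**Theorem 1.** *For every architecture (1)–(2) and every Lipschitz loss, Algorithm 1 is $\epsilon$-DP and, for every data distribution,*
$$\mathbb E\,L(\hat m)\le\inf_{m\in\mathcal M}L(m)+C\Lambda^{5/2}\sqrt{\frac{\mathcal E}{\epsilon N}}.$$

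**Theorem 2.** *For every architecture (1)–(2), Algorithm 2 is $\epsilon$-DP and, for every data distribution,*
$$\mathbb E\,L_{\rm ce}(\hat q)\le\inf_{\theta\in\Theta}L_{\rm ce}(\theta)+C\Lambda^3\frac{\mathcal E}{\epsilon N}.$$

The whole predictor is private, so it may be published and queried without limit. The proofs are in Secs. IV-B and IV-C.

### B. Lower Bounds

The lower bounds already hold for binary labels and the network
$$x^{l+1}=x^l+\mathrm{ReLU}(U^l\nu(x^l))+\gamma n^l,\qquad\nu(x)=x/\max\{1,\|x\|\}.\tag{3}$$
In each statement we choose the dimension, a finite input set and the readout. The claim is that every learner of the stated kind has the stated expected excess risk on some distribution.

**Theorem 3.** *There is an absolute constant $c>0$ for which the following hold.*

*(a) Fix any $M$, $\gamma$ and $\mathcal E\ge16$, and let $\delta\le\epsilon$. In dimension at most $8N+\mathcal E+2$:*

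- *for some Lipschitz loss, $(\epsilon,\delta)$-DP learners have excess risk at least $c\min\{1,\sqrt{\mathcal E/(\epsilon N)}\}$;*
- *$(\epsilon,\delta)$-DP learners have excess cross-entropy at least $c\min\{1,\mathcal E/(\epsilon N)\}$;*
- *all learners have excess classification error at least $c\min\{1,\sqrt{\mathcal E/N}\}$.*

*(b) Let $M\ge A\ge6$, and consider the networks (3) with $\|U^l\|_F\le A/M$. Remove the noise from the blocks and add $\mathcal N(0,\gamma^2I_d)$ once to the final state, where $0\le\gamma\le1/4$. If $N\le\frac12\lfloor e^{A/2}\rfloor$, all learners have excess classification error at least $1/5$.*

*(c) Let $\mathcal E=16$ and $d\ge1+2\mathcal E'(\epsilon N+3)$, where $\mathcal E'\ge\mathcal E$. Every $\epsilon$-DP learner that outputs a network (3) of energy at most $\mathcal E'$ has excess classification error at least $1/5$.*

In part (b), spreading the same variance over the blocks, $\gamma^2/M$ each, gives energy at most $A^2/\gamma^2$. Residual perturbation thus replaces an exponentially hard class by one that is privately learnable from polynomially many records. Part (c) explains why our learners do not output networks from $\Theta$.

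### C. A Short Summary of a Noisy Network

For $\boldsymbol\theta=(\theta_1,\dots,\theta_k)\in\Theta^k$ and an input $x$, let $X$ consist of $k$ independent trajectories (1) from $x$, one for each $\theta_i$.

**Theorem 4.** *For every $k\ge1$ and $0<\xi\le1/2$ there are probability laws $Q_0$ and $(Q_{\boldsymbol\theta})_{\boldsymbol\theta\in\Theta^k}$ on a common space such that*
$$\mathrm{KL}(Q_{\boldsymbol\theta}\|Q_0)\le Ck\mathcal E\log^2\frac{k\mathcal E\log(3Md)}{\xi},\tag{4}$$
*and the following holds. For every input $x$, finite set $\mathcal W$ and measurable rule $g(X)\in\mathcal P(\mathcal W)$, there is a measurable rule $q(Z)\in\mathcal P(\mathcal W)$, with entries at least $\xi/|\mathcal W|$, such that*
$$\mathbb E_{Z\sim Q_{\boldsymbol\theta}}[-\log q_w(Z)]\le\mathbb E_{\boldsymbol\theta}[-\log g_w(X)]+3\xi\quad\text{for all }\boldsymbol\theta\in\Theta^k,\ w\in\mathcal W.\tag{5}$$

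The usual weight-perturbation argument does not give this. Gaussian weight noise of standard deviation $s\gamma$ costs $\mathcal E/(2s^2)$ nats, and can move the law of a trajectory by order $Mds^2$ nats. Keeping the trajectory accurate in this way costs order $Md\,\mathcal E$. Our summary does not simulate the trajectory. It only needs to be at least as informative.

### D. Remark on the Privacy Budget

Up to logarithms, and within the range $\epsilon\le1$, the smallest budget that guarantees a small excess risk $\alpha$ is $\mathcal E/(\alpha^2N)$ for Lipschitz losses and $\mathcal E/(\alpha N)$ for cross-entropy. For fixed weight norms, doubling the residual noise divides this budget by four.

These are not privacy budgets for the gradient descent procedure of [5]. In our learners, privacy comes from the exponential mechanism, and the residual noise is what makes that mechanism accurate. The benchmark is the best *noisy* network.

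## IV. Technical Proofs

### A. Proof of Theorem 4

The $k$ networks have $R=kMd$ units in total, and $\sum_ra_r^2\le\bar a^2:=k\mathcal E$. Set
$$J=\lceil\log_4(11\bar a^2/\xi)\rceil,\qquad G=J+\lceil\log_4R\rceil .$$
Choose $\Delta>0$, with $1/\Delta$ an integer, so small that $\lambda:=64(J+1)\Delta$ satisfies
$$2\lambda\bar a^2\le1,\qquad16R\Delta\bar a^4\le\xi/11 .$$
Write $f_r=F_r/\gamma$. After replacing $u$ by $u/\gamma$ and $\psi_r(x,t)$ by $\psi_r(x,\gamma t)/\gamma$, the function $f_r$ has the form (2) with $\|u_{r,i}\|\le a_r$. In particular $|f_r|\le a_r$. By adding a term with $u=0$, we may assume $\sum_i|w_{r,i}|=1$.

Finally, put $e_r=\max\{2^{1-J}a_r,\,2^{-G}\bar a\}$. For every $\boldsymbol\theta$,
$$\sum_re_r^2\le4^{1-J}\bar a^2+R\,4^{-G}\bar a^2\le5\xi/11.\tag{6}$$

#### 1) Some Lemmas

We first build a cheap random *probe* of one unit.

**Lemma 1.** *For each unit $r$ there are laws $P_r^0$ and $P_r^{\boldsymbol\theta}$ with*
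$$\mathrm{KL}(P_r^{\boldsymbol\theta}\|P_r^0)\le4\lambda a_r^2\big(\log(2G)+(J+1)/2\big).$$
*For every state $x$ there is a function $\hat f$ of the probe, not depending on $\boldsymbol\theta$, such that under every $P_r^{\boldsymbol\theta}$,*
$$|\mathbb E\hat f-f_r(x)|\le e_r,\qquad\mathbb E\hat f^2\le1/(8\Delta).$$

*Proof.* We drop the index $r$. Call $\bar a,\bar a/2,\dots,\bar a/2^{G-1}$ the *scales*. Let $j\in\{0,\dots,J\}$ be random with probabilities $p_j\propto4^{-j}$, so that $\frac34 4^{-j}\le p_j\le4^{-j}$. Let $n$ be an independent standard Gaussian vector.

Under $P^0$, for each scale $c$, the probe equals $(c,\varsigma,j,2^{-j}n)$ with probability $\lambda c^2/G$, where $\varsigma$ is an independent uniform sign. We call these outcomes decoys. With the remaining probability the probe is blank.

If $a\le2^{-G}\bar a$, set $P^{\boldsymbol\theta}=P^0$. Otherwise let $b$ be the scale with $a\le b<2a$. Keep the decoys at the other scales, and replace the branch at scale $b$ as follows. With probability $\lambda b^2$, draw $i$ with probability $|w_i|$ and output
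$$(b,\ \mathrm{sgn}\,w_i,\ j,\ u_i/b+2^{-j}n).$$
The remaining probability, which is nonnegative because $2\lambda\bar a^2\le1$, goes to the blank.

The blank is less likely than under $P^0$, so its contribution to the divergence is nonpositive. The decoys contribute zero. By convexity, the branch at scale $b$ contributes at most
$$\lambda b^2\Big(\log G+\log2+\tfrac12\sum_jp_j4^j\Big).$$
This proves the first claim.

Now fix $x$. Let $z=\nu(x)$ and $\phi_c(t)=\psi(x,ct)/c$, which is 1-Lipschitz and zero at $0$. Define $\chi_{c,0}=\phi_c$ and
$$\chi_{c,j}(t)=\phi_c(t)-\mathbb E\,\phi_c\big(t+\sqrt3\,2^{-j}\|z\|\zeta\big),\qquad j\ge1 .$$
Let $\hat f=0$ on the blank, and
$$\hat f(c,\varsigma,j,v)=\frac{\varsigma\,\chi_{c,j}(\langle v,z\rangle)}{\lambda c\,p_j}.$$

Decoys contribute zero to the mean because their sign is uniform. This settles the bias when $P^{\boldsymbol\theta}=P^0$, since then $|f|\le2^{-G}\bar a$. Otherwise put $t_i=\langle u_i,z\rangle/b$. Because $4^{-j}+3\cdot4^{-j}=4^{-(j-1)}$, the sum over $j$ telescopes:
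$$\mathbb E\hat f=b\sum_iw_i\,\mathbb E\,\phi_b(t_i+2^{-J}\|z\|\zeta).$$
This is within $2^{-J}b\le e_r$ of $b\sum_iw_i\phi_b(t_i)=f(x)$.

In any branch, conditionally on $j$, the second moment of $\chi_{c,j}(\langle v,z\rangle)$ is at most $3\cdot4^{-j}$. For $j\ge1$ this holds pointwise, and for $j=0$ it follows from $\mathbb E\langle v,z\rangle^2\le2$. Conditionally on scale $c$, therefore, $\mathbb E\hat f^2\le4(J+1)/(\lambda c)^2$. Summing over the branches gives $\mathbb E\hat f^2\le8(J+1)/\lambda=1/(8\Delta)$. ∎

The next lemma says that a probe is at least as informative as a weak Gaussian observation, up to a small error.

**Lemma 2.** *Let $(W,\boldsymbol\theta)$ have any finitely supported law, and fix $r$ and $x$. Let $Y=\sqrt\Delta f_r(x)+\zeta$ with independent $\zeta$. Given $(W,\boldsymbol\theta)$, let $Z$ have law $P_r^{\boldsymbol\theta}$. Then*
$$I(W;Y)\le I(W;Z)+2\Delta\,\mathbb Ee_r^2+16\Delta^2\bar a^4 .$$

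*Proof.* Write $f=f_r(x)$ and $\bar f=\mathbb Ef$. Let $f'$ be a conditionally independent copy of $f$ given $W$. Mutual information is at most the average divergence from any fixed law, and $\mathrm{KL}\le\chi^2$. Taking the fixed law $\mathcal N(\sqrt\Delta\bar f,1)$ gives
$$I(W;Y)\le\mathbb E\,e^{\Delta(f-\bar f)(f'-\bar f)}-1\le\Delta\operatorname{Var}\mathbb E[f\mid W]+16\Delta^2\bar a^4 .$$
Here the exponent is at most $4\Delta\bar a^2\le1$ in absolute value, and we used $e^t\le1+t+t^2$ for $|t|\le1$. By the bias bound in Lemma 1,
$$\operatorname{Var}\mathbb E[f\mid W]\le2\operatorname{Var}\mathbb E[\hat f\mid W]+2\,\mathbb Ee_r^2 .$$

Let $P,P'$ be mixtures of the laws $P_r^{\boldsymbol\theta}$. Cauchy–Schwarz and the second-moment bound give
$$(\mathbb E_P\hat f-\mathbb E_{P'}\hat f)^2\le\int(\sqrt{dP}-\sqrt{dP'})^2\int\hat f^2(\sqrt{dP}+\sqrt{dP'})^2\le\frac{\mathrm{KL}(P\|P')}{2\Delta}.$$
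Take $P$ to be the law of $Z$ given $W$ and $P'$ the law of $Z$, and average over $W$. This yields $2\Delta\operatorname{Var}\mathbb E[\hat f\mid W]\le I(W;Z)$, and the lemma follows. ∎

#### 2) Proof of the Theorem

Let $Q_{\boldsymbol\theta}$ be the law of $1/\Delta$ independent probes of every unit. Define $Q_0$ in the same way from the $P_r^0$. By Lemma 1,
$$\mathrm{KL}(Q_{\boldsymbol\theta}\|Q_0)\le256(J+1)\bar a^2\big(\log(2G)+(J+1)/2\big),$$
which gives (4).

*Step 1: the summary is as informative as the trajectories.* Let $(W,\boldsymbol\theta)$ be finitely supported and $Z\sim Q_{\boldsymbol\theta}$. We claim that
$$I(W;X)\le I(W;Z)+\xi.\tag{7}$$

Evaluate the units one at a time, in the order of the networks and their blocks. Split the noise of each unit into a part of variance $\gamma^2$ and an independent remainder. Let $\omega$ collect the standard Gaussians that generate the remainders.

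The value $f_r+\zeta$ can be generated as $\sqrt\Delta$ times the sum of $1/\Delta$ observations $\sqrt\Delta f_r+\zeta_t$ with independent noises. So $X$ can be generated as a fixed function of $(\omega,Y_1,\dots,Y_{R/\Delta})$, where
$$Y_t=\sqrt\Delta\,f_{r(t)}(x_t)+\zeta_t .$$
The unit $r(t)$ is deterministic, and the state $x_t$ is a function of $(\omega,Y_{<t})$. Number the probes so that $Z_t$ probes unit $r(t)$. Take them independent of everything else given $\boldsymbol\theta$.

Put $H_t=(\omega,Y_{\le t},Z_{>t})$ and $D_t=(\omega,Y_{<t},Z_{>t})$. By the chain rule,
$$I(W;H_t)-I(W;H_{t-1})=I(W;Y_t\mid D_t)-I(W;Z_t\mid D_t).$$
Given $D_t$, the state $x_t$ is fixed and $\zeta_t$ is independent of $(W,\boldsymbol\theta)$. Given also $(W,\boldsymbol\theta)$, the probe $Z_t$ has law $P^{\boldsymbol\theta}_{r(t)}$. Lemma 2 therefore applies to the conditional law. Averaging over $D_t$, summing over $t$ and using (6), we get
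$$I(W;\omega,Y)-I(W;\omega,Z)\le2\,\mathbb E\sum_re_r^2+16R\Delta\bar a^4\le\xi .$$
Since $\omega$ is independent of $(W,Z)$, this proves (7).

*Step 2: one rule works for all networks.* We use the following minimax theorem [24]. Let $\mathcal K$ be a compact convex set and $\mathcal L$ a convex set. If a real function on $\mathcal K\times\mathcal L$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_{\mathcal K}\sup_{\mathcal L}=\sup_{\mathcal L}\min_{\mathcal K}$.

Let $\mathcal K$ be the weakly compact set of $q\in L^2(Q_0)^{\mathcal W}$ with $q_w\ge\xi/|\mathcal W|$ and $\sum_wq_w=1$. Let $\mathcal L$ be the set of finitely supported laws $\pi$ on the pairs $(w,\boldsymbol\theta)$ for which the right side of (5) is finite. Consider
$$\Psi(q,\pi)=\mathbb E_\pi[-\log q_W(Z)]-\mathbb E_\pi[-\log g_W(X)].$$
This is affine in $\pi$ and convex in $q$. Since $Q_{\boldsymbol\theta}\ll Q_0$, bounded convergence shows that it is norm continuous in $q$. Hence it is weakly lower semicontinuous.

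For a given $\pi$, choose $q_w=(1-\xi)\,\mathbb P(W=w\mid Z)+\xi/|\mathcal W|$. Since $-\log(1-\xi)\le2\xi$, and cross-entropy is at least conditional entropy, (7) gives
$$\Psi(q,\pi)\le \mathrm H(W\mid Z)+2\xi-\mathrm H(W\mid X)\le3\xi .$$
By the minimax theorem, a single $q$ satisfies $\Psi(q,\pi)\le3\xi$ for all $\pi$. Taking point masses gives (5). ∎

### B. Proof of Theorem 1

We first turn the summary into a random cover of $\mathcal M$.

**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that, with $K=C_0\mathcal E\Lambda^3$, the following holds whenever $\mathcal E\le N$ and $2\le2^j\le N$. There is a law $\Pi_j$ on functions from $\mathcal X$ to a finite subset of $\mathbb R^{\mathcal Y}$ such that, for all $m\in\mathcal M$ and all $x_1,\dots,x_N$,*
$$\Pi_j\Big(\max_i\|h(x_i)-m(x_i)\|_\infty\le2^{-j-1}\Big)\ge e^{-K4^j}.$$

*Proof.* Apply Theorem 4 with
$$\tau=2^{-j-2},\qquad\xi=\frac{\tau}{18N|\mathcal Y|},\qquad k=\lceil\tau^{-2}\log(1/\xi)\rceil .$$
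For each $x$, $y$ and $t\in\{\tau,2\tau,\dots,1\}$, form the bit indicating whether the average of $p(y\mid x^M)$ over the $k$ trajectories is at least $t$. Let $g$ put mass $1-\xi$ on this bit and $\xi$ on its complement. Take the corresponding $q$ from Theorem 4, and set
$$b_Z(x,y,t)=\mathbf 1\{q_1(Z)>1/2\},\qquad h_Z(x)_y=\tau\sum_tb_Z(x,y,t).$$
Let $\Pi_j$ be the law of $h_Z$ under $Q_0$.

Fix $m\in\mathcal M$. Draw $\theta_1,\dots,\theta_k$ independently according to its ensemble weights, and let $\bar Q=\mathbb E\,Q_{\boldsymbol\theta}$. The $k$ readouts are then i.i.d. with mean $m(x)$.

Suppose that $|m(x)_y-t|\ge\tau$, and call $\mathbf 1\{m(x)_y\ge t\}$ the correct bit. By Hoeffding's inequality, the bit formed from the trajectories is wrong with probability at most $e^{-2k\tau^2}\le\xi^2$. The expected log-loss of $g$ on the correct bit is therefore at most $2\xi+\xi^2\log(1/\xi)\le3\xi$. By (5), that of $q$ under $\bar Q$ is at most $6\xi$. Hence $b_Z$ is wrong with probability at most $6\xi/\log2\le9\xi$.

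Let $O$ be the event that all such bits at $x_1,\dots,x_N$ are correct. A union bound gives $\bar Q(O)\ge1/2$. On $O$, every coordinate of $h_Z(x_i)$ is within $2\tau=2^{-j-1}$ of that of $m(x_i)$. Data processing, convexity and (4) give
$$\tfrac12\log\frac1{Q_0(O)}-\log2\le\mathrm{KL}(\bar Q\|Q_0)\le C4^j\mathcal E\Lambda^3 .$$
This proves the lemma. ∎

If $\epsilon N<4K$, the claimed excess is at least $1$ for a suitable $C$, and we take $T=0$. Otherwise set
$$T=\big\lfloor\tfrac12\log_2(\epsilon N/K)\big\rfloor\ge1 .$$
Lemma 3 then applies to all $j\le T$. The cells are nested, and $\mathcal B_j(x)$ has $\ell_\infty$-diameter at most $2^{-j}$. Let $v_j(x)$ be its first point. The cells and $v_j$ are determined by $h_1,\dots,h_j$.

*Privacy.* Fix $h_1,\dots,h_{j-1}$ and $h$. Subtract $\ell(v_{j-1}(x_i),y_i)$ from the $i$-th summand in both $V(\mathcal B_j^h)$ and $V(\mathcal B_{j-1})$. Their difference does not change.

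Each original summand is the loss of some point of $\mathcal B_{j-1}(x_i)$. So each new summand has absolute value at most $2^{1-j}$. Replacing one record thus moves each infimum by at most $2^{2-j}/N$, and moves $s_j(h)$ by at most $2^{3-j}/N$.

The normalized density of $h_j$ consequently changes by a factor of at most $\exp(2\beta_j2^{3-j}/N)=e^{\epsilon/T}$. Multiplying over the stages shows that $(h_1,\dots,h_T)$, and hence $\hat m$, is $\epsilon$-DP.

*Empirical risk.* Let $m$ attain $V(\mathcal B_{j-1})$ to within $\alpha>0$. Let $h$ lie in the event of Lemma 3 for this $m$. For each $i$ there are two cases.

- If $m(x_i)\in\mathcal B_{j-1}(x_i)$, then $m(x_i)\in\mathcal B_j^h(x_i)$, and the $i$-th summand is unchanged.
- Otherwise the summand is a maximum over a cell, and it cannot increase when the cell shrinks.

Thus $\Pi_j(s_j\le\alpha)\ge e^{-K4^j}$. Letting $\alpha\downarrow0$ gives $\Pi_j(s_j=0)\ge e^{-K4^j}$. The conditional density of $h_j$ with respect to $\Pi_j$ is therefore at most
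$$\exp\big(K4^j-\beta_js_j(h)\big).\tag{8}$$
It follows that $\mathbb P(\beta_js_j(h_j)>K4^j+t)\le e^{-t}$, and so
$$\mathbb E\,s_j(h_j)\le\frac{K4^j+1}{\beta_j}\le\frac{32\,TK2^j}{\epsilon N}.$$
Now $V(\mathcal B_0)=\inf_mL_S(m)$ and $L_S(\hat m)\le V(\mathcal B_T)+2^{-T}$. Summing over the stages,
$$\mathbb E\,L_S(\hat m)\le\inf_mL(m)+\frac{64\,TK2^T}{\epsilon N}+2^{-T}.\tag{9}$$

*Generalization gap.* The increment $\ell(v_j(x),y)-\ell(v_{j-1}(x),y)$ has absolute value at most $2^{1-j}$. Let $E_j$ be its population mean minus its empirical mean.

By (8), the density of $(h_1,\dots,h_j)$ given $S$ is at most $e^{2K4^j}$ with respect to $\Pi_1\times\dots\times\Pi_j$. This product law does not depend on $S$. Hoeffding's lemma therefore gives, for $t>0$,
$$e^{t\,\mathbb EE_j}\le\mathbb Ee^{tE_j}\le\exp\Big(2K4^j+\frac{t^24^{1-j}}{2N}\Big).$$
Optimizing over $t$ yields $\mathbb EE_j\le4\sqrt{K/N}$. Since $v_0$ is fixed,
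$$\mathbb E[L(\hat m)-L_S(\hat m)]\le4T\sqrt{K/N}.$$
Together with (9) and the choice of $T$, this bounds the excess risk by $(68T+2)\sqrt{K/(\epsilon N)}$. As $T\le C\Lambda$, the theorem follows. ∎

### C. Proof of Theorem 2

If $\mathcal E>N$, take $q$ uniform on $\mathcal Y$. Its loss is at most $\Lambda$, which suffices.

Otherwise apply Theorem 4 for each $x$, with $k=1$, $\xi=1/N$, $\mathcal W=\mathcal Y$ and $g=p(\cdot\mid x^M)$. This defines $Q_0$ and $q(y\mid x,Z)$, and gives $\mathrm{KL}(Q_\theta\|Q_0)\le C\mathcal E\Lambda^2$. The losses $\ell_i(Z)=-\log q(y_i\mid x_i,Z)$ lie in $[0,\kappa]$, where $\kappa=\log(N|\mathcal Y|)\ge1$.

*Privacy.* Given $t$, replacing a record changes the density of $\Gamma_t$ by a factor of at most $e^{2\beta\kappa}$. The two draws together cost $4\beta\kappa\le\epsilon$.

*Utility.* The next lemma explains why two draws suffice.

**Lemma 4.** *Let $\ell,\ell'$ be i.i.d. in $[0,\kappa]$, with $\kappa\ge1$ and $0<\beta\le1/(5\kappa)$. Then*
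$$\mathbb E\Big[-\log\frac{e^{-\ell}+e^{-\ell'}}2\Big]\le-\frac1\beta\log\mathbb Ee^{-\beta\ell}.$$

*Proof.* The left side equals $\mathbb E\ell-\mathbb E\log\cosh((\ell-\ell')/2)$. By concavity of $\tanh$ on $[0,\infty)$,
$$\log\cosh(t/2)\ge\frac{t^2\tanh(\kappa/2)}{4\kappa}\ge\frac{t^2}{10\kappa}\qquad(|t|\le\kappa).$$
So the left side is at most $\mathbb E\ell-\operatorname{Var}(\ell)/(5\kappa)$. Applying $e^t\le1+t+t^2$ to $t=-\beta(\ell-\mathbb E\ell)$ shows that the right side is at least $\mathbb E\ell-\beta\operatorname{Var}(\ell)$. ∎

Record $t+1$ is independent of $\Gamma_t$, so it can serve as the test point. Apply Lemma 4, telescope the normalizing constants, and use the Gibbs variational inequality. For every $\theta\in\Theta$,
$$\begin{aligned}N\,\mathbb EL_{\rm ce}(\hat q)&\le-\frac1\beta\,\mathbb E\sum_{t=0}^{N-1}\log\mathbb E_{\Gamma_t}e^{-\beta\ell_{t+1}}\\&=-\frac1\beta\,\mathbb E\log\mathbb E_{Q_0}e^{-\beta\sum_i\ell_i}\\&\le\mathbb E\sum_i\mathbb E_{Q_\theta}\ell_i+\frac{\mathrm{KL}(Q_\theta\|Q_0)}\beta .\end{aligned}$$
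By (5), the first term is at most $NL_{\rm ce}(\theta)+3$. The second is at most $C\mathcal E\Lambda^3/\epsilon$. ∎

### D. Proof of Theorem 3

Index the coordinates by $0,\dots,D$, with basis vectors $\mathbf e_0,\dots,\mathbf e_D$. Let $u^l$ be row $0$ of $U^l$. In the comparator networks below, all other rows vanish.

For parts (a) and (c), use inputs $\rho v$ with $\|v\|=1$ and $v_0=0$. The displacement $\|x^l-\rho v\|$ is bounded in terms of $M$, $\gamma$, the energy and the noise, independently of $\rho$. So $\nu(x^l)\to v$ as $\rho\to\infty$, and
$$s:=\frac{x^M_0}{\gamma\sqrt M}=H(v)+\zeta+o(1),\qquad H(v)=\frac1{\gamma\sqrt M}\sum_l\mathrm{ReLU}\langle u^l,v\rangle .$$
The error term is bounded and tends to zero almost surely, uniformly over networks of bounded energy. We compute risks in this limit and then fix a large $\rho$.

**(a)** For $b\in\{0,1\}^D$ and $\mu\le\sqrt{\mathcal E/D}$, take $u^l=\gamma\mu M^{-1/2}\sum_ib_i\mathbf e_i$. This network has energy at most $\mathcal E$, and $H(\mathbf e_i)=\mu b_i$.

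Draw $b$ uniformly. We use a standard two-point bound. Suppose that flipping $b_i$ changes the law of the learner's output by at most $1/4$ in total variation. Suppose also that the nonnegative losses for $b_i=0$ and $b_i=1$ always sum to at least $g$. Then the average loss is at least $3g/8$.

For a private learner, one changed record moves the output law by at most $1-e^{-\epsilon}+\delta\le2\epsilon$. If the record $(\rho\mathbf e_i,b_i)$ has probability $\pi\le1/(8\epsilon N)$, coupling the samples bounds the effect of flipping $b_i$ by $2\epsilon N\pi\le1/4$.

*Lipschitz loss.* Let $D=\lceil8\epsilon N\rceil$ and $\mu=\min\{1,\sqrt{\mathcal E/D}\}$. Use the uniform distribution on the records $(\rho\mathbf e_i,b_i)$, the readout $\mathbf 1\{s>0\}$, and the loss $\ell(v,y)=|v_1-\Phi(\mu y)|$. The comparator's risk tends to zero. The two losses sum to at least $\Phi(\mu)-\frac12\ge\mu/3$, so the learner's risk is at least $\mu/8$.

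*Cross-entropy.* Let $D=\lfloor\mathcal E/16\rfloor$ and $\mu=4$. Give each record $(\rho\mathbf e_i,b_i)$ probability $\pi=\min\{1/D,1/(8\epsilon N)\}$, and put the remaining mass on $(\rho\mathbf e_0,1)$. Use the readout $p(1\mid x^M)=1/(1+e^{8-4s})$.

The comparator's loss at $\rho\mathbf e_0$ tends to zero. At the other points it tends to
$$\mathbb E\log(1+e^{-8-4\zeta})\le\mathbb Ee^{-4-2\zeta}=e^{-2}.$$
The two log-losses sum to at least $2\log2$, so the learner's average loss at each of these points is at least $\frac34\log2$. The excess is thus at least $D\pi/3$, and $D\ge\mathcal E/32$.

*Classification error.* Keep $D=\lfloor\mathcal E/16\rfloor$ and $\mu=4$, and use the readout $\mathbf 1\{s>2\}$. Let the input be uniform on the $\rho\mathbf e_i$. Let its label equal $b_i$ with probability $\frac12+\alpha$, where $\alpha=\frac1{12}\min\{1,\sqrt{D/N}\}$.

Flipping $b_i$ changes the law of the sample by at most $16N\alpha^2/D$ in relative entropy. By Pinsker's inequality, this is at most $1/4$ in total variation. The learner therefore disagrees with $b_i$ with probability at least $3/8$, while the comparator does so with probability $\Phi(-2)<0.023$. Each disagreement costs $2\alpha$, so the excess is at least $\alpha/2$.

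**(b)** Let $D=\lfloor e^{A/2}\rfloor$, $a=A/M\le1$ and
$$u^l=\frac a{\sqrt2}\Big(\mathbf e_0+D^{-1/2}\sum_ib_i\mathbf e_i\Big),$$
so that $\|u^l\|\le a$. From input $\mathbf e_i$, the noiseless state is $\mathbf e_i+t_l\mathbf e_0$, where $t_0=0$ and
$$t_{l+1}=t_l+\frac a{\sqrt2}\cdot\frac{t_l+b_iD^{-1/2}}{\sqrt{1+t_l^2}} .$$
If $b_i=0$, then $t_M=0$. If $b_i=1$, then $t_l$ increases. While $t_l\le1$, the quantity $t_l+D^{-1/2}$ grows by a factor of at least $1+a/2\ge e^{a/3}$ per block. Since $e^{A/3}-1\ge e^{A/4}\ge\sqrt D$ for $A\ge6$, we get $t_M\ge1$.

Thresholding the noisy output at $1/2$ thus has error at most $\Phi(-2)$ on the uniform distribution over the $(\mathbf e_i,b_i)$. For uniform $b$ and $N\le D/2$, the test point is unseen with probability at least $1/2$. Every learner then has error at least $1/4$, and the excess is at least $1/5$.

**(c)** Let $D=d-1$, and let $v_1,\dots,v_D$ be independent and uniform in $\{\pm D^{-1/2}\}$. The data are uniform on $(\rho v,1)$ and $(-\rho v,0)$. The readout is $\mathbf 1\{s>2\}$. The comparator $u^l=4\gamma v/\sqrt M$ has energy $16$ and error $\Phi(-2)$.

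For any network of energy at most $\mathcal E'$, put $\bar u=\sum_lu^l/(\gamma\sqrt M)$. Then $\|\bar u\|^2\le\mathcal E'$ and $H(v)-H(-v)=\langle\bar u,v\rangle$. The network's error is
$$\tfrac12\big[\Phi(2-H(v))+1-\Phi(2-H(-v))\big]\ge\frac12-\frac{|\langle\bar u,v\rangle|}{2\sqrt{2\pi}},$$
which is at least $0.3$ when $|\langle\bar u,v\rangle|\le1$.

By privacy, the output law on any dataset is at most $e^{\epsilon N}$ times the output law on one fixed dataset. The latter does not depend on $v$. Hoeffding's inequality then gives
$$\mathbb P(|\langle\bar u,v\rangle|>1)\le2e^{\epsilon N-D/(2\mathcal E')}\le2e^{-3}<0.1 .$$
The learner's expected error is at least $0.27$, so its excess is at least $1/5$. ∎

## V. Concluding Remarks

For ResNets with residual perturbation and normalized block inputs, the energy determines the worst-case statistical price of differential privacy up to logarithmic factors. The upper bounds hold for additive and multiplicative noise, and for Lipschitz losses they hold against ensembles of any size.

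Our learners are information-theoretic: the prediction rules come from a minimax argument, and Algorithm 1 optimizes over all ensembles. The main open problem is to approach these rates efficiently, for instance given an oracle for non-private training. We also do not know whether the dependence on $\log\log(Md)$ is necessary.
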